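# A Pigeonhole Proof for Learning Typed Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geilke and Zilles proved that the languages of terminal-free typed patterns are polynomially learnable from positive data whenever the finite collection of types has a *type witness*. We reprove this theorem at full strength. A single pigeonhole argument replaces their three lemmas, and one of their four conditions on type witnesses becomes unnecessary.

They also stated an extension to patterns with terminals, assuming a *short* type witness. We show that this extension is false: two regular types with a short type witness can force characteristic sets of exponential cardinality. We then prove it under the additional assumption that every type has two shortest words with different last letters.

## 1 Introduction

Pattern languages go back to Angluin [1]. A pattern is built from terminals and variables, and it generates the words that arise when each variable is consistently replaced by a non-empty word. These languages can be identified in Gold's model [3], and Lange and Wiehagen [7] showed how to compute the hypotheses in polynomial time by comparing the shortest examples position by position.

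In Koshiba's typed patterns [6], each variable ranges over a prescribed language, its type. A variable may then occupy several positions even in a shortest example. Geilke and Zilles [2] addressed this difficulty with type witnesses, which are pairs of words that play the role of single letters. Their article has two central statements. Its Theorem 9, derived from three lemmas, concerns terminal-free patterns. Its Theorem 14, supported by a proof sketch, concerns all patterns and assumes short witnesses. Later work studies characteristic sets for relational patterns [8], but we know of no other proof of the first statement and no correction of the second.

This article treats both statements.

- We give a simpler proof of [2, Theorem 9] (Theorem 4 below). The learner is essentially that of Geilke and Zilles. Its analysis reduces to the observation that at most one substituted word can begin inside a witness word.
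- We do not prove [2, Theorem 14] as stated, because it is false (Theorem 6). The counterexample applies even to learners with unlimited running time.
- We prove that statement under one additional hypothesis (Theorem 7).

None of our proofs relies on an earlier result.

## 2 Preliminaries and Background

Fix a finite alphabet $\Sigma$ with at least two letters and a disjoint set $X=\{x_1,x_2,\dots\}$ of variables. For $A\subseteq\Sigma^+$, an *$A$-decomposition* of a word $z$ is a tuple $(w_1,\dots,w_n)$ of words in $A$ with $n\ge1$ and $z=w_1\cdots w_n$. Its *length* is $n$.

### 2.1 Typed Pattern Languages

Throughout, $\mathcal T$ is a fixed, finite, non-empty collection of subsets of $\Sigma^+$, called *types*.

**Definition 1** *A $\mathcal T$-typed pattern is a pair $(p,T)$ with $p\in(\Sigma\cup X)^+$ and $T:X\to\mathcal T$. It is terminal-free if $p\in X^+$. A substitution for it is a homomorphism $\theta$ that fixes the letters of $\Sigma$ and maps each variable $x$ to a word in $T(x)$. The language $L(p,T)$ consists of all words $\theta(p)$ obtained in this way.*

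As in [2], a language is represented by a pattern together with the type names of its variables.

### 2.2 Learnability

We use the model of [2], which adapts that of de la Higuera [4].

**Definition 2** *A class of $\mathcal T$-typed patterns, or the class of their languages, is polynomially learnable from positive data if some algorithm $\mathcal A$ has the following properties.*

1. *$\mathcal A$ maps each finite set $S\subseteq\Sigma^*$ to a typed pattern in the class, in time polynomial in the length of the input.*
2. *Each $(p,T)$ in the class has a characteristic set $S_p\subseteq L(p,T)$, of size polynomial in that of $(p,T)$, such that $\mathcal A(S)$ generates $L(p,T)$ for all finite $S$ with $S_p\subseteq S\subseteq L(p,T)$.*

The size of $S_p$ may be read as its cardinality or as the total length of its words. All our results hold under both readings. Our algorithms return a fixed default pattern whenever their instructions do not produce one.

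## 3 Type Witnesses

The following notions are those of [2, Definitions 6 and 7].

**Definition 3** *Let $\omega_1,\omega_2:\mathcal T\to\Sigma^+$. Write $U$ for the union of all types and $W$ for the set of all witness words $\omega_1(t),\omega_2(t)$ with $t\in\mathcal T$. The pair $(\omega_1,\omega_2)$ is a type witness for $\mathcal T$ if the following hold.*

- **(W1)** *For each type $t$, the words $\omega_1(t)$ and $\omega_2(t)$ are distinct, and each belongs to $t$ and to no other type.*
- **(W2)** *If $w\in W$ is a prefix of $\alpha u_1\cdots u_m$, where $\alpha\in\Sigma^*$ and $u_1,\dots,u_m\in U$, then $w$ is a prefix of $\alpha u_1$.*
- **(W3)** *No word in $U$ is a proper suffix of a word in $W$.*
- **(W4)** *No word in $W$ is a proper prefix of a word in $W$.*

*The type witness is short if, for each type $t$, both $\omega_1(t)$ and $\omega_2(t)$ are shortest words of $t$.*

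None of our learnability proofs uses (W4) or the decidability of the types.

## 4 Polynomial-time Learning of Terminal-Free Typed Patterns

**Theorem 4 (Geilke and Zilles [2, Theorem 9])** *If a finite collection $\mathcal T$ of decidable types has a type witness, then the languages of terminal-free $\mathcal T$-typed patterns are polynomially learnable from positive data.*

The proof needs one lemma.

**Lemma 5** *Suppose $u_1\cdots u_m=w_1\cdots w_n$ with all $u_i\in U$ and all $w_j\in W$. Then $m\le n$, and if $m=n$, then $u_i=w_i$ for all $i$.*

*Proof.* Suppose the first letter of $u_i$ lies in $w_j$, and let $\alpha$ be the part of $w_j$ before that letter. Then $w_j$ is a prefix of $\alpha u_i\cdots u_m$, hence of $\alpha u_i$ by (W2). So at most one of $u_1,\dots,u_m$ begins in each $w_j$, which gives $m\le n$.

If $m=n$, exactly one begins in each $w_j$. Thus $u_m$ begins in $w_m$ and is a suffix of it, so $u_m=w_m$ by (W3). Cancel this last factor and repeat. □

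*Proof of Theorem 4.* On input $S$, the learner proceeds as follows.

**Algorithm 1.**

1. *For each word in $S$ that has a $W$-decomposition, compute a shortest one. Write those of least length overall as the rows of a table.*
2. *Return the pattern obtained by replacing each column with a variable, using the same variable for two columns exactly when they are equal. Give each variable the type that contains the topmost witness word in its column.*

A shortest $W$-decomposition of $z$ is a shortest path from $0$ to $|z|$ in the graph on $\{0,\dots,|z|\}$ whose directed edges are the occurrences of witness words in $z$. Hence the algorithm runs in polynomial time.

Let the target be $(p,T)$ with $p=y_1\cdots y_m\in X^+$. For each variable $x$ of $p$, let $\theta_x$ map $x$ to $\omega_2(T(x))$ and every other variable $y$ to $\omega_1(T(y))$. The set $S_p$ of all words $\theta_x(p)$ has at most $m$ elements, each of length $O(m)$.

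Suppose $S_p\subseteq S\subseteq L(p,T)$. By Lemma 5, a word $\theta(p)\in S$ has no $W$-decomposition of length less than $m$, and its only possible one of length $m$ is
$$(\theta(y_1),\dots,\theta(y_m)).$$
For $\theta=\theta_x$, this tuple is indeed a $W$-decomposition. So all rows of the table have the displayed form, and each $\theta_x$ contributes its row.

The entries of column $i$ lie in $T(y_i)$, so by (W1) this column receives the type $T(y_i)$. If $y_i=y_j$, then columns $i$ and $j$ are equal. If $y_i\ne y_j$, then their entries in the row of $\theta_{y_i}$ are $\omega_2(T(y_i))$ and $\omega_1(T(y_j))$, which differ by (W1). The output is therefore the target, up to renaming of variables. □

*Remark.* The idea of comparing shortest $W$-decompositions is taken from [2], and $S_p$ is a subset of the characteristic set used there. That proof first establishes uniqueness of $W$-decompositions (Lemma 10), then justifies a greedy parser (Lemma 11), and finally compares decomposition lengths through a chain of prefix relations and a case distinction (Lemma 13). Our Lemma 5 obtains the comparison by counting first letters. Since it also determines the factors in the case of equality, any shortest-path routine serves as the parser, and the first two steps disappear.

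## 5 Extensions to Patterns with Terminals

According to [2, Theorem 14], the class of *all* $\mathcal T$-typed pattern languages is polynomially learnable from positive data whenever the finite collection $\mathcal T$ of decidable types has a short type witness. We first refute this statement and then repair it.

### 5.1 Short Type Witnesses Do Not Suffice

The last step of the next proof uses the known fact that two distinct languages cannot each contain the other's characteristic set [4, 8]. We count pairs in the manner of the average-degree bound of Kirkpatrick, Simon and Zilles [5].

**Theorem 6** *Over every alphabet with at least two letters, there is a collection $\mathcal T$ of two disjoint regular types with a short type witness such that the $\mathcal T$-typed pattern languages are not polynomially learnable from positive data. More precisely, for every learner and every $n\ge1$, some typed pattern of length $2n$ has no characteristic set with fewer than $(2^n-1)/2$ words.*

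*Proof.* Let $\Gamma=\{a,b\}\subseteq\Sigma$ with $a\neq b$. For $c\in\Gamma$, put $B_c=\Gamma^+\setminus\{ca,cb\}$. For every word $v=c_1\cdots c_n\in\Gamma^n$ we have
$$B_{c_1}\cdots B_{c_n}=\Gamma^{\ge n}\setminus\{va,vb\}.\tag{1}$$
Indeed, the product contains no word shorter than $n$. A word of length $n$, or of length at least $n+2$, belongs to it, since we can take single letters for the first $n-1$ factors. A factorization of a word of length $n+1$ has exactly one factor of length two. This can be the $i$-th factor if and only if the $i$-th letter of the word differs from $c_i$. So the missing words of length $n+1$ are those beginning with $v$.

Define an injective homomorphism $h:\Gamma^*\to\Gamma^*$ by $h(a)=abaa$ and $h(b)=abba$. Every word in $h(\Gamma^+)$ begins and ends with $a$. We can therefore define regular types $t_a$ and $t_b$ by
$$a\,t_a=h(B_a),\qquad t_b\,a=h(B_b).$$
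Let $\mathcal T=\{t_a,t_b\}$. As witness words take the shortest words, namely $baa,bba$ for $t_a$ and $aba,abb$ for $t_b$.

All words in $t_a$ begin with $b$ and all words in $t_b$ begin with $a$, so the types are disjoint and (W1) holds. Conditions (W2)–(W4) hold because witness words have length three and all words in $U$ have length at least three. Thus we have a short type witness.

For $v=c_1\cdots c_n\in\Gamma^n$, let $p_v=q_1\cdots q_n$, where $x_i$ has type $t_{c_i}$ and
$$q_i=\begin{cases}a\,x_i,&\text{if }c_i=a,\\ x_i\,a,&\text{if }c_i=b.\end{cases}$$
The block $q_i$ generates $h(B_{c_i})$. By (1), the language of $p_v$ is
$$L_v=h(\Gamma^{\ge n})\setminus\{h(va),h(vb)\}.$$
These $2^n$ languages are distinct, and each word of $h(\Gamma^{\ge n})$ is missing from at most one of them.

Suppose a learner has a characteristic set $S_v\subseteq L_v$ for every $p_v$. For $v\ne v'$, either $S_v$ contains a word outside $L_{v'}$ or $S_{v'}$ contains a word outside $L_v$. Otherwise, the output on $S_v\cup S_{v'}$ would have to generate both languages. Each element of $S_v$ serves in this way for at most one $v'$. Hence
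$$\sum_{v\in\Gamma^n}|S_v|\ \ge\ \binom{2^n}{2},$$
and some $S_v$ has at least $(2^n-1)/2$ elements, while $|p_v|=2n$. □

The example also locates the gap in the sketch in [2]. The learner there treats every position on which the shortest examples agree as a terminal, although such a position may lie inside a substituted word. For instance, $ax_1$ with type $t_a$ and $x_1a$ with type $t_b$ generate different languages with the same shortest words, $abaa$ and $abba$.

### 5.2 Learning When Last Letters Vary

Both shortest words of $t_a$ end in $a$. Excluding types of this kind restores learnability, because the examples can then be parsed from right to left.

**Theorem 7** *Let $\mathcal T$ be a finite collection of types with a short type witness. If every type has two shortest words with different last letters, then the class of all $\mathcal T$-typed pattern languages is polynomially learnable from positive data.*

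*Proof.* On input $S$, the learner proceeds as follows.

**Algorithm 2.**

1. *Write the shortest words of $S$ as rows.*
2. *Repeat the following until the rows are empty. If all rows end in the same letter, remove it from each row and record it as a terminal. Otherwise, choose a longest $w\in W$ that is a suffix of some row, remove the last $|w|$ letters from each row, and record the column of removed words.*
3. *Reverse the recorded sequence, replace its columns with typed variables as in Step 2 of Algorithm 1, and return the result.*

Each round shortens the rows, so the running time is polynomial.

For each type $t$, choose a shortest word $\omega_3(t)\in t$ whose last letter differs from that of $\omega_1(t)$. Let the target be $(p,T)$ with $p=y_1\cdots y_m$ and $y_i\in\Sigma\cup X$. Let $S_p$ contain the word obtained by replacing every variable $x$ with $\omega_1(T(x))$, and all words obtained by using $\omega_2$ or $\omega_3$ instead for a single variable. These are at most $2m+1$ words of length $O(m)$, and all are shortest words of $L(p,T)$.

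Suppose $S_p\subseteq S\subseteq L(p,T)$. Then the rows include $S_p$, and every row has the form $\theta(p)$, where $\theta$ maps each variable of $p$ to a shortest word of its type. We claim that a round starting with the rows $\theta(y_1\cdots y_i)$ removes exactly the words $\theta(y_i)$, and records a terminal exactly when $y_i$ is one.

If $y_i$ is a terminal, all rows end in it and the claim holds. Let $y_i$ be a variable of type $t$. Some row ends in $\omega_1(t)$ and some row ends in $\omega_3(t)$. So the last letters disagree, and the algorithm chooses a word $w$ with $|w|\ge|\omega_1(t)|$. In a row ending in $w$, the word $\theta(y_i)\in U$ has length $|\omega_1(t)|$ and is therefore a suffix of $w$. By (W3) it equals $w$. Thus $|w|=|\omega_1(t)|$, which proves the claim.

By induction, Step 2 recovers all terminals and, for each variable occurrence $y_i$, the column of words $\theta(y_i)$. This column contains a witness word and has all its entries in $T(y_i)$, so it receives the correct type by (W1). Occurrences of the same variable give equal columns. Distinct variables give columns that differ, again by (W1), in the row where $\omega_2$ is used for one of them. The output is the target, up to renaming of variables. □

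This proof uses only (W1), (W3), shortness and the assumption on last letters. These hold for both collections in [2, Example 8], that is, for the untyped case and for the integer, float and string types. For floats, the shortest words $3.0$ and $3.1$ have different last letters.

## 6 Conclusion

The learnability of terminal-free typed patterns follows from a pigeonhole count: no witness word contains the beginnings of two substituted words. With terminals, short type witnesses alone do not suffice, since a fixed letter may belong either to the pattern or to a type. Requiring the last letters of each type's shortest words to vary removes this ambiguity. We have not determined exactly which finite collections of types make all typed pattern languages polynomially learnable.
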